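\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\sample}{\texttt{sample}}
\newcommand{\lift}{\texttt{lift}}
\newcommand{\pool}{\texttt{pool\_swor}}
\algrenewcommand\algorithmicfunction{\textbf{def}}
\algrenewcommand\textproc{}

\title{Determinant-Free Sampling of Dependency Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph-based parser defines a distribution over dependency trees, which are
directed spanning trees whose root has a single child. \citet{zvc} proved
that $K$ such trees on $N$ words can be sampled without replacement in
$\bigo{KN^3+K^2N}$ time. Their proof, like the later improvement to
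$\bigo{KN^3}$, rests on the matrix--tree theorem and on updates to an inverse
Laplacian. In this paper, we give a short proof that uses no linear algebra
and assumes no earlier result. It is built on one operation, the elimination
of a word from the graph. To sample a tree, we eliminate a word, recurse, and
put the word back by flipping coins. To exclude that tree from later draws,
we eliminate the words once more, children before heads. We recover both
running times for arbitrary non-negative weights.
\end{abstract}

\section{Introduction}

Non-projective dependency parsers commonly score a tree by the product of its
edge weights. A trained parser tends to concentrate its probability on a few
trees, so independent samples contain many repeats. This motivates sampling
without replacement (SWOR), in which each tree is drawn in proportion to its
weight from among the trees not yet seen.

Earlier samplers for dependency trees follow two approaches. The first uses
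the random walks of \citet{wilson}, whose running time depends on the
weights. The second, following \citet{colbourn}, picks one edge at a time
from its conditional marginal. \citet{zvc} adapted the second approach to
weighted graphs and the single-root constraint. Their main result (their
Theorem~5) is that $K$ trees can be sampled without replacement in
$\bigo{KN^3+K^2N}$ time.

The proof of that result starts from the directed matrix--tree theorem
\citep{tutte} and its single-root variant \citep{koo}. It differentiates a
log-determinant to obtain edge marginals, works out how conditioning changes
the Laplacian, and maintains the inverse by the Sherman--Morrison formula. It
then corrects the marginals for the trees already drawn, using the matrix
determinant lemma. The simplest argument we know of is that of
\citet{stanojevic}, who replaces the last step by a generic SWOR method for
sequences, such as the trie of \citet{shi}. This gives $\bigo{KN^3}$ time,
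but it keeps all of the preceding steps.

In this paper, we prove the result without any of these steps, by means of a
different algorithm with the same output distribution and time
bound.\footnote{\citet{zvc} phrase their theorem in terms of their own
procedure. We prove the guarantee that it asserts, and do not analyze their
pseudocode.} The proof has three short lemmas. The first amounts to the
identity $a(a+b)+(1-a-b)a=a$. The second uses it to turn a random tree on
$N-1$ words into a random tree on $N$ words (\S\ref{sec:elim}). The third
applies the second to weigh the trees that remain after a draw
(\S\ref{sec:swor}).

Our tools have a long history. Elimination is a variant of the directed
star--mesh transformation, known for Markov chains as state reduction, which
\citet{sonin} related to spanning trees. \citet[Lemma~7.3]{fgk} use it to
\emph{count} directed spanning trees, and justify it by Cayley's formula, as
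we do. For \emph{undirected} graphs, \citet[\S7.1]{dppr} lift a random
spanning tree through an elimination, and a related coupling appears in
\citet[App.~A.2]{incremental}. Our partition of the remaining trees is the
one that \citet{murty} and \citet{lawler} introduced for $K$-best
enumeration. What we add is a directed, single-root lifting
(Lemma~\ref{lem:lift}) and the observation that one elimination pass, ordered
by the sampled tree, weighs all parts of the partition at once
(Lemma~\ref{lem:prefix}).

\section{Distributions over Trees}

A \textbf{graph} $G$ has as its nodes a \textbf{root} $\rho$ and $N\ge1$
\textbf{words}. For every word $j$ and node $i\neq j$, the edge $i\to j$ has
a weight $w_{i\to j}\ge0$. An absent edge has weight zero, and to
\textbf{delete} an edge is to set its weight to zero.

A \textbf{partial tree} is an acyclic set of edges in which at most one edge
enters each word and at most one edge leaves $\rho$. If it contains $i\to j$,
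then $i$ is the \textbf{head} of $j$. A \textbf{dependency tree}, or
\textbf{tree}, is a partial tree in which every word has a head. Following
heads from any word leads to $\rho$, so a tree has exactly one root
edge.\footnote{To sample spanning trees without the root constraint, treat
$\rho$ as a word and add a new root whose only edge leads to $\rho$ and has
weight one.} For an edge set $F$ and a tree $t$, we write
\begin{equation}
 w(F)=\prod_{e\in F}w_e,\qquad
 Z(G)=\sum_{\text{trees }t}w(t),\qquad
 p_G(t)=\frac{w(t)}{Z(G)},
\end{equation}
where $p_G$ is defined when $Z(G)>0$. The \textbf{support} of $G$ is its set
of trees of positive weight. As in the earlier work, an arithmetic operation
takes unit time, and a draw from a list of $m$ weights takes $\bigo{m}$ time.

\section{Elimination Sampling}\label{sec:elim}

In this section, we sample a single tree by recursion on the number of words.
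For a partial tree $F$, let $S(F)$ be its set of words without a head, and
define its \textbf{attachment set}
\begin{equation}
 A(F)=\begin{cases}
  \{\text{words reachable from $\rho$ in $F$}\} & \textbf{if } F \text{ has a root edge}\\
  \{\rho\} & \textbf{otherwise.}
 \end{cases}
\end{equation}
We first sum over the completions of $F$ when the weight of each new edge
depends only on the node it leaves. This is a single-root form of the
weighted formula of \citet{cayley}. We abbreviate $\sum_{i\in X}q_i$ to
$q(X)$.

\begin{lemma}\label{lem:cayley}
Give each node $i$ a number $q_i\ge0$, so that the numbers of the words sum
to one ($q_\rho$ is unrestricted). For any partial tree $F$,
\begin{equation}\label{eq:cayley}
 \sum_{\text{trees }t\supseteq F}\ \ \prod_{(i\to j)\in t\setminus F}q_i
 \;=\;q(A(F)).
\end{equation}
\end{lemma}

\begin{proof}
For $j\in S(F)$, let $C_j$ consist of $j$ and its descendants in $F$.

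\smallskip\noindent\emph{Case $F$ has a root edge:}
We use induction on $|S(F)|$. If $S(F)$ is empty, both sides equal one.
Otherwise, fix $j\in S(F)$ and put $a=q(A(F))$ and $b=q(C_j)$. The possible
heads of $j$ are the words outside $C_j$. A head in $A(F)$ adds $C_j$ to the
attachment set, and any other head leaves that set unchanged. By induction,
the sum is
\[
 a(a+b)+(1-a-b)\,a=a .
\]

\noindent\emph{Case $F$ has no root edge:}
The sets $C_j$ partition the words, and each completion contains $\rho\to j$
for exactly one $j\in S(F)$. By the first case, the sum is
$\sum_{j\in S(F)}q_\rho\,q(C_j)=q_\rho$.
\end{proof}

\subsection{Removing and Restoring a Word}

The \textbf{pivot} of a word $v$ is the total weight entering it from other
words,
\[
 d=\sum_{i\notin\{\rho,v\}}w_{i\to v}.
\]
The root is left out of this sum on account of the root constraint. Suppose
that $d>0$, and put $q_i=w_{i\to v}/d$ for every node $i\ne v$, including
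$\rho$. To \textbf{eliminate} $v$ is to form the graph $G/v$ on the other
nodes with weights
\begin{equation}\label{eq:elim}
 w'_{i\to j}=w_{i\to j}+q_i\,w_{v\to j}.
\end{equation}
The two terms stand for the direct edge and for the detour $i\to v\to j$.
Given a tree of $G/v$, the function \lift{} in Fig.~\ref{fig:sample} decides
at random which of its edges were detours, makes $v$ the head of the words
they enter, and then picks a head for $v$.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{\sample}{$G$}
  \If{$G$ has a single word $j$} \Return $\{\rho\to j\}$ \EndIf
  \State Choose any word $v$ with a positive pivot
  \State \Return $\lift(G,v,\sample(G/v))$
\EndFunction
\Statex
\Function{\lift}{$G,v,t'$}
  \State Form $F$ by keeping each $e\in t'$ independently with probability
         $w_e/w'_e$ \label{line:coins}
  \State Draw $h\in A(F)$ with probability $q_h/q(A(F))$ \label{line:head}
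  \State \Return $F\cup\{v\to j: j\in S(F)\}\cup\{h\to v\}$ \label{line:return}
\EndFunction
\end{algorithmic}
\caption{Sampling one dependency tree. The sets $S(F)$ and $A(F)$ are taken
in $G/v$.}
\label{fig:sample}
\end{figure}

\begin{lemma}\label{lem:lift}
For any graph $G$ and word $v$ with pivot $d>0$,
\begin{equation}\label{eq:Z}
 Z(G)=d\cdot Z(G/v).
\end{equation}
Moreover, if $Z(G)>0$ and $t'$ has distribution $p_{G/v}$, then
$\lift(G,v,t')$ has distribution $p_G$.
\end{lemma}

\begin{proof}
Let $F$ range over the partial trees of $G/v$, and put
$u(F)=w(F)\prod_{j\in S(F)}w_{v\to j}$.

Every tree of $G$ has the form in line~\ref{line:return} for a unique pair
$(F,h)$: the set $F$ consists of its edges that avoid $v$, and $h$ is the
head of $v$. Conversely, a pair $(F,h)$ gives a tree exactly when
$h\in A(F)$. Indeed, a word $h$ closes a cycle exactly when it is a
descendant of $v$, that is, when it is not reachable from $\rho$ in $F$; and
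$h=\rho$ is allowed exactly when $F$ has no root edge. The tree $t$ given by
$(F,h)$ has weight
\begin{equation}\label{eq:pair}
 w(t)=d\,u(F)\,q_h .
\end{equation}

For a tree $t'$ of $G/v$, multiplying out \eqref{eq:elim} gives
\begin{equation}\label{eq:expand}
 w'(t')=\sum_{F\subseteq t'}u(F)\prod_{(i\to j)\in t'\setminus F}q_i .
\end{equation}
Sum this over $t'$. By Lemma~\ref{lem:cayley}, the terms indexed by a given
$F$ add up to $u(F)\,q(A(F))$. Thus $Z(G/v)=\sum_F u(F)\,q(A(F))$, which
equals $Z(G)/d$ by \eqref{eq:pair}.

Finally, line~\ref{line:coins} selects a term of \eqref{eq:expand} in
proportion to its value. When $t'$ has distribution $p_{G/v}$, it therefore
produces $F$ with overall probability $u(F)\,q(A(F))/Z(G/v)$. In particular,
line~\ref{line:head} never divides by zero. The pair $(F,h)$ is then produced
with probability $u(F)\,q_h/Z(G/v)$, which is $w(t)/Z(G)$ by \eqref{eq:Z} and
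\eqref{eq:pair}.
\end{proof}

\begin{thm}\label{thm:sample}
For any graph $G$ with $Z(G)>0$, the output of $\sample(G)$ has distribution
$p_G$. Both the sample and the value $Z(G)$ are obtained in $\bigo{N^3}$
time.
\end{thm}

\begin{proof}
If $N=1$, there is only one tree. If $N\ge2$, a tree of positive weight
contains an edge between two words, so some pivot is positive, and
correctness follows from Lemma~\ref{lem:lift} by induction. By \eqref{eq:Z},
$Z(G)$ is the product of the pivots and the weight of the last remaining
edge. At each of the $N$ levels, choosing and eliminating $v$ takes
$\bigo{N^2}$ time, and \lift{} takes $\bigo{N}$ time.\footnote{The
eliminations involve no randomness. If the $N$ graphs are stored, each
further independent sample costs only $\bigo{N^2}$ time in the worst case.}
\end{proof}

\section{Sampling Without Replacement}\label{sec:swor}

In this section, we represent the unseen trees by a \textbf{pool} of graphs
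with disjoint supports. After drawing a tree $t$ from a graph $H$ in the
pool, we replace $H$ by $N$ graphs that cover its other trees.

Number the words $1,\dots,N$ so that each comes after its head in $t$, and
let $e_j$ be the edge of $t$ entering $j$. Thus $e_1$ is the root edge. To
\textbf{force} $e_j$ is to delete all other edges entering $j$. Let $H_j$ be
obtained from $H$ by forcing $e_1,\dots,e_{j-1}$ and deleting $e_j$. Every
tree other than $t$ has a first index $j$ at which it lacks $e_j$. Hence the
supports of $H_1,\dots,H_N$ partition the support of $H$ with $t$ removed,
and each of these trees keeps its weight. If $M_j$ denotes the total weight
in $H$ of the trees containing $e_1,\dots,e_j$, then
\begin{equation}\label{eq:parts}
 Z(H_j)=M_{j-1}-M_j,\qquad M_0=Z(H).
\end{equation}
Our choice of numbering lets us read off all the $M_j$ from one sequence of
pivots.

\begin{lemma}\label{lem:prefix}
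For any graph $H$ and any tree $t$ in its support, numbered as above, the
words $N,N-1,\dots,2$ can be eliminated from $H$ in this order. The resulting
pivots $d_N,\dots,d_2$ satisfy
\begin{equation}\label{eq:prefix}
 M_j=w_{e_1}\cdots w_{e_j}\;d_{j+1}\cdots d_N\qquad(1\le j\le N),
\end{equation}
where $w$ denotes the weights of $H$ before any elimination.
\end{lemma}

\begin{proof}
When we reach word $k\ge2$, its head in $t$ is a word that is still present.
Elimination never lowers a weight, so $d_k\ge w_{e_k}>0$.

Fix $j$ and let $H^*$ be $H$ with $e_1,\dots,e_j$ forced, so that
$M_j=Z(H^*)$. Eliminate $N,\dots,j+1$ from both graphs. In \eqref{eq:elim},
the new weights entering a word depend only on the old weights entering that
word and the eliminated word. The two graphs therefore continue to agree on
all edges entering words greater than $j$, and they have the same pivots.

In $H^*$, every edge from a word greater than $j$ into $\{1,\dots,j\}$ has
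weight zero, so the weights entering $1,\dots,j$ never change. What remains
of $H^*$ is thus the single tree $\{e_1,\dots,e_j\}$ with its original
weights. Applying \eqref{eq:Z} to each elimination gives \eqref{eq:prefix}.
\end{proof}

For example, let $N=3$ and let all weights be one, so that there are nine
trees. Eliminating word $3$ has pivot $d_3=2$ and raises the remaining
weights to $3/2$, whence $d_2=3/2$. We get $(M_0,M_1,M_2,M_3)=(9,3,2,1)$, so
the eight unseen trees fall into parts of sizes $6$, $1$ and $1$.

The complete algorithm is \pool{} in Fig.~\ref{fig:swor}.

\begin{figure}[t]
\begin{algorithmic}[1]
\Function{\pool}{$G,K$}
  \State Start the pool with $G$, recording $Z(G)$
  \For{$K$ rounds}
    \State Remove a graph $H$ from the pool, drawn in proportion to $Z(H)$
           \Comment{$\bigo{KN}$}\label{line:pick}
    \State $t\gets\sample(H)$; \textbf{output} $t$ \Comment{$\bigo{N^3}$}
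    \State Order the words by $t$ and compute $M_1,\dots,M_N$ by
           \eqref{eq:prefix} \Comment{$\bigo{N^3}$}
    \State Add $H_1,\dots,H_N$ to the pool, recording $Z(H_j)=M_{j-1}-M_j$
           \Comment{$\bigo{N^3}$}
  \EndFor
\EndFunction
\end{algorithmic}
\caption{Drawing $K$ distinct dependency trees.}
\label{fig:swor}
\end{figure}

\begin{thm}\label{thm:swor}
For any $K>0$ and any graph $G$ with at least $K$ trees in its
support,\footnote{Any SWOR algorithm needs this condition. If it fails, the
total weight of the pool reaches zero exactly when the whole support has been
output, and we can stop there.} $\pool(G,K)$ outputs $K$ distinct dependency
trees. Given the earlier outputs, which form a set $D$, the next output is
$t$ with probability
\begin{equation}\label{eq:swor}
 p(t\mid D)=\frac{\mathbf{1}[t\notin D]}{Z_D}\prod_{(i\to j)\in t}w_{i\to j},
 \qquad\text{where}\quad Z_D=Z(G)-\sum_{s\in D}w(s).
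\end{equation}
The running time is $\bigo{KN^3+K^2N}$ in the worst case.
\end{thm}

\begin{proof}
At the start of each round, the supports of the graphs in the pool partition
the support of $G$ with $D$ removed, and each of these trees has the same
weight as in $G$. This holds initially, and replacing $H$ by $H_1,\dots,H_N$
preserves it. The recorded totals are correct by \eqref{eq:parts} and
Lemma~\ref{lem:prefix}, so they sum to $Z_D$. An unseen tree $t$ of positive
weight lies in the support of exactly one graph $H$ in the pool. By
Theorem~\ref{thm:sample}, whatever happened in earlier rounds, it is output
with probability
\[
 \frac{Z(H)}{Z_D}\cdot\frac{w(t)}{Z(H)}=\frac{w(t)}{Z_D},
\]
and no other tree can be output.

The pool holds at most $KN$ graphs, so line~\ref{line:pick} takes $\bigo{KN}$
time. The rest of a round consists of one call to \sample{}, another $N-1$
eliminations, and writing down $N$ graphs. These take $\bigo{N^3}$ time in
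total.
\end{proof}

\subsection{Storing the Pool Efficiently}

The proof of the main result is now complete. Standard bookkeeping also
recovers the time bound of \citet{stanojevic}, together with the space bound
noted in the pseudocode of \citet{zvc}.

\begin{cor}
The algorithm of Theorem~\ref{thm:swor} can be implemented in $\bigo{KN^3}$
time and $\bigo{N^2+KN}$ space.
\end{cor}

\begin{proof}
We may assume $N\ge2$.

\smallskip\noindent\emph{Time:}
At most $KN+1$ graphs ever enter the pool. Keep their totals at the leaves of
a complete binary tree in which each inner vertex stores the sum of its
children \citep{wong}. A draw, insertion or removal follows one path of
length $\bigo{\log(KN)}$, which is $\bigo{N\log N}$ because $K\le N^N$. A
round makes $N+2$ such operations.

\smallskip\noindent\emph{Space:}
For each round, store the list $e_1,\dots,e_N$ and a reference to the pool
entry that was drawn. Represent $H_j$ by the round number and $j$. To rebuild
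a graph when it is drawn, follow the references back to $G$, noting the
forced edges and the deleted edge in $\bigo{N}$ time per step. Each step
deletes an edge that had positive weight, so there are at most $N^2$ steps.
Lastly, elimination can be done in place. It does not overwrite the weights
entering or leaving $v$, and from these it can be undone in $\bigo{N^2}$ time
when we lift.
\end{proof}

\section{Conclusion}

We gave an elementary proof that $K$ dependency trees can be sampled without
replacement in $\bigo{KN^3+K^2N}$ time, and in $\bigo{KN^3}$ time with a
standard data structure. Earlier proofs maintain an inverse matrix because
they must find the marginals of every candidate edge while the tree is still
unknown. Elimination lets us draw the tree first. After that, only the $N$
prefixes of this one tree need to be weighed, and when heads come first, each
such weight is a product of edge weights and pivots.

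\end{document}
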